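# Self-Certification without the Transcript: A Square-Root Law for Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much memory an agent needs to certify that its representation preserves the Bayes risk of the full history. Suppose each episode shows $H$ bits, one at a time, before a single decision. Given a read-only random seed, detecting a risk gap $\varepsilon$ with error probability $\delta$ takes $\Theta(\sqrt H+\log(1/\varepsilon)+\log\log(1/\delta))$ bits, apart from a term for the representation itself. Nothing is assumed about the law of an episode. The full-history Bayes risk can therefore be estimated with far less memory than one history occupies. Without a seed, the worst-case requirement over classes of $K$ environments is $\Theta(\min\{\log K,\sqrt H+\log\log K,H\})$. With $d$ decisions that can change the environment, the seeded requirement is $\sqrt H+d$, up to a logarithmic factor on $d$. At square-root memory the optimal task loss is $2^{H\pm O(\sqrt H)}$.

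## 1 Introduction

### 1.1 The question and its scope

A representation is adequate if acting on it achieves the Bayes risk of acting on the full history. Huang (2026) asks whether an agent can certify this property of its own representation, and finds the first-order task loss of doing so in a finite environment class. That certifier may keep the uncompressed transcript. As Huang shows, the problem then reduces to controlled testing, and the representation only supplies the labels.

An agent that compresses its history usually cannot keep that transcript. This leaves a more basic question open: **how much memory does an agent need to find out whether more memory would help?**

Inadequacy is a difference between histories that the representation merges, so one might expect a certifier to need room for a whole history. We show that it needs the square root of that amount.

Our agents play independent episodes and observe one loss bit at the end of each. Some feedback is necessary, since adequacy can otherwise be unidentifiable (Huang, 2026, §2.3). Memory is charged at all times, including while a history is being read.

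### 1.2 Results and their status

**A. The square-root law.** Theorem 1 proves that $\Omega(\sqrt H+d)$ bits are necessary, even with unlimited episodes. Theorem 2 estimates the Bayes risk of every environment with $O(\sqrt H+d\log(H+d))$ bits at constant accuracy. For bounded $d$ the bounds match in history length, accuracy and confidence. These are the main results. They also give a tight $\Theta(\sqrt{\log N})$ bound for total variation estimation on $N$ symbols (Corollary 7).

**B. Finite classes.** Theorem 4 determines, without a seed, the worst-case memory for every class size $K$.

**C. Actions that change the world.** Huang (2026, §2.4) refutes a "state-closure" conjecture, according to which an agent that changes the world cannot certify itself. Corollary 5 gives a quantitative statement that is true. With a decision after every observation, certification takes $\Theta(\sqrt H)$ bits if each action affects only its own loss, and $\Omega(H)$ bits in general.

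**D. Task loss.** Our certifier uses exponentially many episodes. Proposition 6 shows, by a standard argument, that this is unavoidable at its memory size.

### 1.3 Relation to the closest theory

The machine model descends from Hellman and Cover (1970). On an alphabet of size $N=2^H$, the known low-memory closeness testers use at least $\log N$ bits (Diakonikolas et al., 2019; Canonne and Yang, 2023). Without a seed, $\Omega(\log N)$ bits are necessary even for uniformity testing (Berg et al., 2022). Lyu and Huang (2026) estimate entropy with $\Theta(\log\log N)$ bits, using a free sample clock and updates that see a whole symbol at once. Our machines have neither resource. We know of no earlier $o(H)$-bit estimator of Bayes risk or total variation that counts the memory used to read a sample.

### 1.4 Organization

Section 2 gives the model and main theorems, and Section 3 gives their extensions and consequences. Sections 4 and 5 cover open directions and related work. Appendices A and B prove the lower and upper bounds. Appendix C proves the results of Section 3.

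## 2 The Finite-Memory Certification Model and Main Theorem

Logarithms are to base two, except that divergences are in nats. Implied constants are absolute unless stated otherwise.

### 2.1 Model M2: certification by a finite-state agent

**(M2.1) Episodes.** An episode has $d\ge1$ stages on a fixed schedule. In stage $i$ the environment emits $H_i\ge0$ observation bits, and then the agent chooses an action bit $a_i$. A loss bit follows the last action. Put $H=\sum_iH_i\ge1$ and $n=H+d$. An environment $E$ specifies an arbitrary conditional law for each observation and for the loss, given the earlier part of the episode. It restarts independently after each episode.

**(M2.2) Adequacy.** Let $R_E^*$ be the least expected loss of a history-dependent policy. A representation $f$ is a deterministic $m$-state automaton that reads the episode, with updates that may depend on the position. An $f$-rule maps the stage and the state of $f$ to an action. Let $R_E(f)$ be the least expected loss of an $f$-rule, and put
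$$\Delta_E(f)=R_E(f)-R_E^*.$$
The representation is adequate if $\Delta_E(f)=0$. The *constant* representation has $m=1$.

**(M2.3) Certifiers.** A $b$-bit certifier has at most $2^b$ states. Two of them are absorbing verdicts, "adequate" and "inadequate". At each position it draws its next state, together with an action if one is due. The kernel may depend on the position, the current state and the bit being read, but it is the same in every episode. The kernels of a *seeded* certifier may also depend on a read-only random string, drawn once and independently of $E$. An estimator is defined likewise, with numerical verdicts.

**(M2.4) Correctness and cost.** A certifier is $(\varepsilon,\delta)$-correct on a class if it stops almost surely in every member and satisfies two conditions:

- if $\Delta_E(f)=0$, it says "adequate" with probability at least $1-\delta$;
- if $\Delta_E(f)\ge\varepsilon$, it says "inadequate" with probability at least $1-\delta$.

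The default class contains all environments, and always $0<\varepsilon,\delta\le1/4$. Task loss is the sum of the loss bits over all episodes begun before the verdict.

### 2.2 Main results

**Theorem 1 (Lower bound).** *For every schedule, every seeded $(\varepsilon,\delta)$-correct certifier of the constant representation uses*
$$\Omega\big(\sqrt H+d+\log(1/\varepsilon)+\log\log(1/\delta)\big)$$
*bits, however many episodes it plays.*

In the inadequate environments behind the $\sqrt H$ term, a three-bit representation would achieve loss $o(1)$. The agent still needs $\Omega(\sqrt H)$ bits to detect that any improvement is possible.

For the upper bound, put
$$\beta=\sqrt H+d\log(n/\varepsilon),\qquad s_f=\log m+(d-1)m.$$
The quantity $s_f$ counts the state of $f$ and its rule table for the first $d-1$ stages.

**Theorem 2 (Upper bound).** *For every schedule there is a seeded estimator with the following properties.*

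*(a) In every environment, its output is within $\varepsilon$ of $R_E^*$ with probability at least $1-\delta$.*

*(b) It uses $O(\beta+\log\log(1/\delta))$ bits of memory and $O(\beta^3\log(1/(\varepsilon\delta)))$ seed bits.*

*(c) For every seed and environment, its expected number of episodes is at most $2^{H+O(\beta)}\log(1/\delta)$.*

*Every representation $f$ therefore has a seeded $(\varepsilon,\delta)$-correct certifier with $O(\beta+s_f+\log\log(1/\delta))$ bits.*

**Corollary 3 (Square-root law).** *For fixed $d$ and $m$, the worst-case memory of seeded certification over representations with at most $m$ states is*
$$\Theta\big(\sqrt H+\log(1/\varepsilon)+\log\log(1/\delta)\big).$$

This follows at once from the two theorems. Note also that $s_f=\log m$ when $d=1$. At constant accuracy, any representation of at least $\sqrt H$ bits can then be certified within a constant multiple of its own memory.

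### 2.3 The hash-and-recall strategy

Cut the history into about $\sqrt H$ blocks of about $\sqrt H$ bits. Hash functions select a sparse random subtree of histories. Each branch is kept at a rate that follows its probability, so the weighted subtree has nearly the Bayes risk of the whole tree.

Within a stage, the logarithms of these rates need only be accurate to $O(\sqrt H)$. They therefore cost $O(1)$ bits per block. The rates and one running fingerprint form a short *name* for a retained history, and an incoming episode can be checked against a name online.

The agent searches the subtree depth first, holding only a constant number of names. To backtrack, it waits until the environment repeats the named history and reads off the parent's fingerprint.

The lower bound shows that this tradeoff is forced. An agent whose memory is much shorter than a block must guess the entropy of a constant fraction of the blocks.

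## 3 Finite Classes, Actions, and Task Loss

Take $d=1$ and the constant representation. Let $b^*(H,K)$ be the least $b$ such that every class of at most $K$ environments has an *unseeded* $(1/4,1/4)$-correct $b$-bit certifier. The certifier may be tailored to the class.

**Theorem 4 (Finite classes).** *For all $H\ge1$ and $K\ge2$,*
$$b^*(H,K)=\Theta\big(\min\{\log K,\ \sqrt H+\log\log K,\ H\}\big).$$
*The upper bound holds for every representation, with $O(\log m)$ additional bits.*

So the square-root law needs no seed throughout the range $2^{\sqrt H}\le K\le2^{2^{\sqrt H}}$.

Next let observation bits $o_i$ and actions $a_i$ alternate, so that $d=H$. Call an environment *exogenous* if the observations do not depend on the actions and the conditional mean loss has the form $H^{-1}\sum_i\ell_i(o_1,\dots,o_i,a_i)$.

**Corollary 5 (Quantitative state closure).** *On the alternating schedule, with $\varepsilon=\delta=1/4$, seeded certification of the constant representation takes $\Theta(\sqrt H)$ bits over exogenous environments. It takes $\Omega(H)$ bits over environments in which actions change a two-bit hidden state.*

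**Proposition 6 (Task loss).** *For $d=1$ and the constant representation, there is a class of $2^H$ environments with the following property. Every seeded $(1/4,\delta)$-correct $b$-bit certifier incurs, in the adequate member, expected task loss at least*
$$(2^H-1)\,2^{-b}\,\mathrm{kl}(\delta,1-\delta),$$
*where $\mathrm{kl}$ is the Bernoulli divergence. A certifier that keeps the transcript needs only $O(H+\log(1/\delta))$ episodes on this class.*

With Theorem 2(c), the optimal worst-case task loss at memory $C\sqrt H$ is thus $2^{H\pm O(\sqrt H)}$, for fixed $\varepsilon,\delta$ and a sufficiently large fixed $C$.

**Corollary 7 (Two-sample problems).** *Suppose a seeded machine can request samples from either of two unknown laws on $\{0,1\}^H$, and reads each sample bit by bit. Estimating their total variation distance within $1/10$ takes $\Theta(\sqrt H)$ bits. So does distinguishing equality from distance at least $1/2$. Both statements are for success probability $3/4$.*

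## 4 Open Directions

(i) *The logarithm on $d$.* For the constant representation at fixed accuracy, Theorems 1 and 2 match when $d=O(\sqrt H/\log H)$. For larger $d$ they may differ by a factor $O(\log n)$, which we have not removed.

(ii) *Efficient special cases.* Proposition 6 rules out small task loss in general. Which structural assumptions allow both $o(H)$ memory and polynomial task loss?

(iii) *No restarts.* Our strategy waits for histories to recur, and we prove nothing for a single trajectory without resets.

## 5 Related Work

### 5.1 Adequacy and finite-memory inference

Huang (2026) supplies the certification problem. Zou et al. (2026) refine a bounded decision memory when data certify a conflict, using statistics stored for each observed context. We charge for such statistics. Acharya et al. (2019) estimate entropy in a constant number of words by storing a sample and counting its recurrences. Our strategy also waits for recurrences, but of a sample it never stores. Aliakbarpour et al. (2023) study memory and sample tradeoffs for hypothesis selection in a finite class, with a different form of access to samples.

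### 5.2 Sources of the techniques

Isolation by hashing is due to Valiant and Vazirani (1986). The obstacle that an unknown set size poses for isolation is studied by Dell et al. (2013), and Lemma 9 below is a weighted form of that obstacle. Our subtree combines sparse sampling (Kearns et al., 2002) with the threshold resampling of particle filters (Fearnhead and Clifford, 2003). The random rounding offset follows Saks and Zhou (1999).

Tree formulas for finite-memory lower bounds go back to Leighton and Rivest (1986). The dependence on $\varepsilon$ and $\delta$ in Theorem 1 is the Hellman–Cover bound. The $\log\log K$ lower bound discretizes an argument of Berg et al. (2022). Proposition 6 is a parity argument in the manner of Steinhardt et al. (2016).

### 5.3 Scope of the contribution

The new parts are the naming and traversal of typical histories of an arbitrary unknown process in $O(\sqrt H)$ bits, the matching product lower bound, and the resulting characterizations.

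## 6 Conclusion

An agent can certify that the full history would not help it without being able to store one history. Observations cost the square root of their length in memory. Actions that change the world cost their full number, up to a logarithm. At this memory size, the worst-case task loss is necessarily exponential.

## Appendix A. Proof of the Lower Bound (Theorem 1)

**Guide to this section.** For a fixed seed, the certifier's states between episodes form a Markov chain. We construct adequate and inadequate environments whose chains are close entry by entry, in a multiplicative sense. This defeats even machines that wait for very rare events. Matrix inequalities and absolute values are entrywise.

### A.1 Comparing two chains

**Lemma 8.** *Let $Q^0,Q^1$ be transition matrices on $S$ states with $(1-\eta)Q^0\le Q^1\le(1+\eta)Q^0$, where $\eta<1$. Let $\alpha_i$ be the probability under $Q^i$ of reaching "adequate" from a given initial state. Then*
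$$\alpha_1\ge\Big(\frac{1-\eta}{1+\eta}\Big)^S\alpha_0.$$

*Proof.* The matrices have the same support. Let $\mathcal W$ consist of the verdict "adequate" and all states from which it is unreachable. The claim is trivial if the initial state is in $\mathcal W$.

A forest assigns a successor to every state outside $\mathcal W$ without creating a cycle. Its weight is the product of the corresponding transition probabilities. By the forest formula (Freidlin and Wentzell, 2012, Chapter 6, Lemma 3.3), $\alpha_i$ is the total weight of the forests leading from the initial state to the verdict, divided by the total weight of all forests. Each weight has at most $S$ factors. ∎

Call two environments *close* for an $S$-state machine if their chains satisfy the hypothesis with $\eta=1/(100S)$. In that case $\alpha_1\ge\alpha_0-0.02$. This gives the following criterion.

> **(★)** Let $(E^0,E^1)$ be a random pair with gaps $0$ and at least $1/4$. If the pair is close with probability at least $3/4$ for every unseeded $S$-state machine, then no seeded $S$-state certifier is correct.

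Indeed, averaging over the seed and the pair would give $1/4\ge3/4-0.02-1/4$.

### A.2 The hard family

Fix an integer $k\ge40$. Put $B=512k$ and $h=kB$, and assume $h\le H$. The first $h$ observations form $k$ blocks of length $B$. All later observations are zero.

Each block $j$ has three secrets, all chosen independently:

- a dimension $t_j$, uniform on the 128 values $2k,4k,\dots,256k$;
- a uniform string $c_j\in\{0,1\}^B$;
- a string $s_j\in\{0,1\}^B$, uniform subject to its first bit being $1$.

Let $C_j$ be the subcube of strings that agree with $c_j$ after coordinate $t_j$, and let $\chi_j(y)=(-1)^{\langle s_j,y\rangle}$. Write $\vartheta$ for the collection of secrets. It is the same in all episodes.

In each episode, block $y_j$ is independently *genuine* or a *decoy*, with equal probability. A genuine block is uniform on $C_j$, and a decoy is uniform on $\{0,1\}^B$. Let $J$ be the set of genuine blocks. There is a hidden sign $Y$, and the loss is $\mathbf 1\{(-1)^{a_d}\ne Y\}$. Earlier actions have no effect.

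- In $E^0_\vartheta$, the sign $Y$ is an independent fair coin.
- In $E^1_\vartheta$, we have $Y=\prod_{j\in J}\chi_j(y_j)$ if $|J|\ge k/3$, and $Y$ is a fair coin otherwise.

Each $\chi_j$ is balanced on $C_j$, so the constant representation has risk $1/2$ in both environments. It is adequate in $E^0_\vartheta$.

In $E^1_\vartheta$, consider the policy that treats block $j$ as genuine exactly when $y_j\in C_j$. It needs a membership flag, a block parity and a running parity. A decoy falls in $C_j$ with probability at most $2^{-256k}$, so Hoeffding's inequality gives
$$R^*_{E^1_\vartheta}\le k2^{-256k}+e^{-k/18}<1/8. \tag{1}$$

### A.3 One block

We drop the index $j$ and write $\operatorname{avg}_C$ for the average over $C$.

**Lemma 9.** *Let $\psi:\{0,1\}^B\to[0,\infty)$ have uniform mean $\bar\psi$. Let $\mathcal G(\psi)$ be the event that $\psi\le2^{t+k}\bar\psi$ throughout $C$. Then*
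$$\Pr(\mathcal G(\psi)^c)\le2^{-k},\qquad \mathbb E\big[|\operatorname{avg}_C\chi\psi|\,\mathbf 1_{\mathcal G(\psi)}\big]\le\bar\psi/64.$$

*Proof.* Assume $\bar\psi>0$. Given $t$, each string lies in $C$ with probability $2^{t-B}$. At most $2^{B-t-k}$ strings have $\psi>2^{t+k}\bar\psi$, which proves the first claim.

Let $\psi'_t$ be the restriction of $\psi$ to values at most $2^{t-k}\bar\psi$. Let $\psi''_t$ be its restriction to values in $(2^{t-k}\bar\psi,\,2^{t+k}\bar\psi]$. On $\mathcal G(\psi)$ we have $\psi=\psi'_t+\psi''_t$ on $C$.

The 128 intervals defining $\psi''_t$ are disjoint. Hence $\mathbb E\operatorname{avg}_C\psi''_t\le\bar\psi/128$.

For distinct $y,y'$, the expectation $\mathbb E_s[\chi(y)\chi(y')]$ is $0$ or $-1$. Since $\psi'_t\ge0$,
$$\mathbb E_s(\operatorname{avg}_C\chi\psi'_t)^2\le2^{-t}\operatorname{avg}_C(\psi'_t)^2\le2^{-k}\bar\psi\operatorname{avg}_C\psi.$$
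Averaging over $t,c$ and taking square roots gives $\mathbb E|\operatorname{avg}_C\chi\psi'_t|\le2^{-k/2}\bar\psi\le\bar\psi/128$. Adding the two bounds proves the second claim. ∎

### A.4 All blocks

Fix an unseeded machine with $S\le2^{k/4}$ states. Let $\Psi_j(y)$ be its transition matrix from the end of block $j-1$ to the end of block $j$ when that block equals $y$. Any intervening action steps are included. Let $\bar\Psi_j$ be the uniform mean of $\Psi_j$.

Put $D_j^J=\operatorname{avg}_{C_j}\chi_j\Psi_j$ for $j\in J$, and $D_j^J=\bar\Psi_j$ for $j\notin J$. With products in block order, define
$$A=\prod_{j=1}^k\frac{\bar\Psi_j+\operatorname{avg}_{C_j}\Psi_j}{2},\qquad D=2^{-k}\sum_{|J|\ge k/3}\ \prod_{j=1}^kD_j^J.$$
Let $\Gamma_\pm$ be the transition matrix for the rest of the episode given $Y=\pm1$. The two episode chains are
$$Q^0=\tfrac12A\Gamma_++\tfrac12A\Gamma_-,\qquad Q^1=\tfrac12(A+D)\Gamma_++\tfrac12(A-D)\Gamma_-. \tag{2}$$
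Call $\vartheta$ *hidden* if $|D|\le A/(100S)$. By (2), a hidden secret gives a close pair.

**Lemma 10.** *The secret is hidden with probability at least $3/4$.*

*Proof.* Let $\mathcal G_j$ be the intersection of the events of Lemma 9 over the $S^2$ entries of $\Psi_j$. Put $\mathcal G=\bigcap_j\mathcal G_j$, so that $\Pr(\mathcal G^c)\le kS^22^{-k}$.

Let $\Pi=\prod_j\bar\Psi_j$. The triangle inequality, independence across blocks and Lemma 9 give
$$\mathbb E[|D|\mathbf 1_{\mathcal G}]\le2^{-k}\sum_{|J|\ge k/3}64^{-|J|}\,\Pi\le4^{-k}\Pi.$$
The all-decoy term gives $A\ge2^{-k}\Pi$ for every secret. Where an entry of $\Pi$ vanishes, so does that of $D$. For any other entry, Markov's inequality bounds by $100S2^{-k}$ the probability that $\mathcal G$ holds and $|D|>A/(100S)$ in that entry.

The total failure probability is at most $(kS^2+100S^3)2^{-k}\le1/4$. ∎

By (1), Lemma 10 and (★), more than $2^{k/4}$ states are needed. Taking $k=\lfloor\sqrt{H/512}\rfloor$ proves the $\Omega(\sqrt H)$ bound for large $H$.

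### A.5 The remaining terms

Let the first observation $o$ be a fair bit and the others zero. In $E^0$ the loss is an independent fair coin.

*Actions.* For $z\in\{0,1\}^{d-1}$, let $E_z^1$ have loss $\mathbf 1\{a_d\ne o\}$ when $(a_1,\dots,a_{d-1})=z$, and a fair loss otherwise. Its gap is $1/2$. Its hidden state consists of $o$ and a flag recording whether the actions have matched $z$ so far.

Let $Q_z(s,s')$ be the probability in $E^0$ of moving from state $s$ to $s'$ while playing $z$. Then $\sum_zQ_z=Q^0$ and $|Q_z^1-Q^0|\le Q_z$. By Markov's inequality and a union bound, a uniform $z$ fails to give a close pair with probability at most $100S^32^{1-d}$. So (★) forces $S^3>2^{d-1}/400$.

*Accuracy and confidence.* Let $E^1$ have mean loss $1/2-\varepsilon$ if $a_d=o$, and $1/2+\varepsilon$ otherwise. Its gap is $\varepsilon$. Lemma 8 applies for every seed with $\eta=2\varepsilon$, and $(1-2\varepsilon)/(1+2\varepsilon)\ge e^{-8\varepsilon}$. Hence $\delta\ge e^{-8\varepsilon S}(1-\delta)$, that is,
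$$S\ge\frac1{8\varepsilon}\ln\frac{1-\delta}{\delta}.$$

Taking the largest of the three bounds proves Theorem 1. Bounded parameter values are covered by $b\ge1$. ∎

## Appendix B. The Hash-and-Recall Strategy and Proof of the Upper Bound (Theorem 2)

**Guide to this section.** Sections B.1–B.3 define a random subtree in terms of the unknown environment. Section B.4 shows that it is small, has nearly the right value, and has reliable names. Sections B.5–B.6 traverse it using only episodes. Section B.7 raises the confidence and handles $f$. Notation is independent of Appendix A.

### B.1 Blocks and smoothing

Put $B=\lceil\sqrt H\rceil$. Cut the observations of stage $i$ into $\max\{1,\lceil H_i/B\rceil\}$ blocks of at most $B$ bits, allowing an empty block when $H_i=0$. Each action is a block of its own. The number $k$ of blocks satisfies $k\le\sqrt H+2d$.

The machine always plays uniform actions. It privately replaces each observation block by uniform bits with probability $\gamma=\varepsilon/(4k)$. This simulates a new environment. By coupling, every policy's expected loss changes by at most $k\gamma=\varepsilon/4$, and so does the Bayes risk. We work in this environment until Section B.7.

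A *node at level $j$* is a sequence $x$ of $j$ blocks. Write $x|i$ for its ancestor at level $i$, and $P(x)$ for the probability that an episode starts with $x$. Every child has conditional probability at least $\kappa=\gamma2^{-B}$.

There are four kinds of node:

- a *root* is empty or ends with an action other than the last;
- a *decision node* ends with the last observation block of a stage;
- an *interior node* ends with any other observation block;
- a *leaf* ends with the last action.

Let $V$ be the mean loss at a leaf, the minimum over the children at a decision node, and the conditional average over the children elsewhere. Then $V(\varnothing)$ is the Bayes risk.

### B.2 Rates and weights

Let $\lambda=\lceil C_0\log(n/\varepsilon)\rceil$, where $C_0$ is a large absolute constant. Fix an offset $u\in[0,1)$. For an interior or decision node $x$ whose stage has root $v$, put
$$L(x)=\log\frac1{P(x\mid v)}-\lambda-u,\qquad 
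G(x)=\begin{cases}B\lfloor L(x)^+/B\rfloor,&x\text{ interior},\\ \lfloor L(x)^+\rfloor,&x\text{ a decision node}.\end{cases}$$
Set $G(v)=0$. Then $G$ is nondecreasing within a stage.

The *rate* $r(x)$ is $G(x)$ minus the value of $G$ at its parent. Nodes ending with an action have rate zero. Since $0\le L^+-G<B$, every rate is an integer with
$$0\le r(x)\le B+\log(1/\kappa)=2B+\log(1/\gamma).$$

Define the weight within a stage by $\omega(x)=2^{G(x)}P(x\mid v)$, with $\omega(v)=1$. The definitions give
$$2^{-\lambda-1-B}\le\omega(x)\le1,\qquad \omega(x)\le2^{-\lambda}\ \text{ if }r(x)>0,\qquad \omega(x)\ge2^{-\lambda-2}\ \text{ at decision nodes}. \tag{3}$$

The *profile* of a level-$j$ node is $\rho(x)=(r(x|1),\dots,r(x|j))$. Write $|\rho|$ for the sum of its entries, and put $W(x)=2^{|\rho(x)|}P(x)$. Each completed stage contributes to $W$ the weight of its decision node and a factor $1/2$ for the action. Therefore
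$$\theta\le W(x)\le1,\qquad\text{where }\theta=2^{-d(\lambda+3)-B}. \tag{4}$$

**Lemma 11.** *All profiles lie in a set $\mathcal R$ of size $2^{O(\beta)}$ that does not depend on $P$ or $u$.*

*Proof.* There are at most $H/B$ interior levels. Their rates are multiples of $B$, so each takes at most $3+\log(1/\gamma)/B$ values. Together they allow at most $2^{3\sqrt H+\log(1/\gamma)}$ possibilities. The decision levels allow at most $(2B+\log(1/\gamma)+1)^d$. There are $k+1$ possible lengths. ∎

### B.3 The hashed subtree

Define, in this order,
$$M=\frac2\theta,\qquad t=\frac{\varepsilon}{8k},\qquad \mu=\frac1{200k2^BM},\qquad \eta=\frac\varepsilon{20d},\qquad \xi=\frac{\min\{\mu,\eta\}}{10},$$
$$N_0=10(k+1)2^BM,\qquad \zeta=\min\Big\{\frac{\xi\kappa\theta}2,\frac\theta{200N_0}\Big\},\qquad N=\Big\lceil\frac{6400N_0}{\zeta^2}\Big\rceil.$$
All of these lie between $2^{-O(\beta)}$ and $2^{O(\beta)}$.

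Let $p$ be the least even integer with $p\ge\log(1600kM)$. Since $p=O(n\lambda)$, we can fix $C_0$ so that
$$2^\lambda\ge12p/t^2. \tag{5}$$
Finally, choose an integer $w=O(\beta)$ with
$$2^w\ge\max\big\{4^B/\gamma,\ \ 1/\mu,\ \ 100k(2^BM)^2,\ \ 100k|\mathcal R|2^BM/\zeta\big\}. \tag{6}$$

The seed contains the offset $u$, uniform on the multiples of $2^{-w}$ in $[0,1)$. For each level $j$ it also contains two $p$-wise independent hash functions
$$h_j,g_j:\{0,1\}^{w+B}\to\{0,1\}^w.$$
All these objects are mutually independent. Random polynomials of degree less than $p$ over $\mathbb F_{2^{w+B}}$, with truncated output, give seed length $O(kpw)=O(\beta^3)$.

Define fingerprints recursively, starting from $q(\varnothing)=0^w$. A level-$j$ node $x=x'y$ has *key* $(q(x'),y)$, padded with zeros, and fingerprint $q(x)=h_j(\operatorname{key}x)$.

A level-$j$ node $x$ *passes* a profile $\rho=(r_1,\dots,r_j)$ if $g_i(\operatorname{key}(x|i))$ starts with $r_i$ zeros for every $i\le j$. Revealing the levels in order shows that this has probability $2^{-|\rho|}$.

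Let $T$ be the tree of nodes that pass their own profiles, and let $T_j$ be its level $j$. By (4),
$$\Pr(x\in T\mid u)=2^{-|\rho(x)|}\le P(x)/\theta. \tag{7}$$
The *name* of $x\in T$ is $(\rho(x),q(x))$, which occupies $O(\beta)$ bits. Its *impostors*, forming the set $I(x)$, are the other nodes at the same level that pass $\rho(x)$ and have fingerprint $q(x)$.

### B.4 Good seeds

For a root $v\in T$ and $F\in\{1,V\}$, put
$$X_j^F(v)=\sum_{x\in T_j,\ x\text{ extends }v}\omega(x)F(x).$$
Here $j$ runs from the level of $v$ to the decision level of its stage. The first value is $F(v)$.

**Lemma 12.** *With probability at least $0.95$, the seed has all of the following properties.*

*(i) At every level, $|T_j|\le M$ and the fingerprints in $T_j$ are distinct.*

*(ii) Every increment $X_j^F(v)-X_{j-1}^F(v)$ has absolute value at most $t$.*

*(iii) If an interior or decision node $x$ has its parent in $T$, then $L(x)$ is at distance at least $\mu$ from the integers.*

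*(iv) Every $x\in T$ has $|\rho(x)|\le n+\log(100k)$.*

*(v) Every $x\in T$ has $2^{|\rho(x)|}P(I(x))\le\zeta$.*

*Proof of (i) and (ii).* Condition on $u$ and reveal the levels in order.

Suppose (ii) holds through level $j$. Across $l$ observation levels of a stage, the total $W$-weight of a level grows by a factor at most $1+lt$. Action levels preserve it. So the total weight of $T_j$ is at most $e^{kt}\le2$, and (4) gives $|T_j|\le M$.

Now suppose (i) and (ii) hold through level $j-1$. The children of $T_{j-1}$ have distinct keys, and there are at most $2^BM$ of them. Two of their fingerprints coincide with probability at most $(2^BM)^22^{-w}\le1/(100k)$.

These children enter $T$ $p$-wise independently, each child $x$ with probability $2^{-r(x)}$. At an observation level,
$$2^{-r(x)}\omega(x)=\omega(x')P(x\mid x'),$$
where $x'$ is the parent. Hence $X_j^F(v)$ has conditional mean $X_{j-1}^F(v)\le2$. Terms of rate zero are deterministic, and by (3) the others lie in $[0,2^{-\lambda}]$.

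We use the following bound of Bellare and Rompel (1994, Lemma 2.3). If $p\ge4$ is even and $Z$ is a sum of $p$-wise independent $[0,1]$-valued variables, then
$$\Pr(|Z-\mathbb EZ|\ge a)\le8\Big(\frac{p\,\mathbb EZ+p^2}{a^2}\Big)^{p/2}.$$
Scale the random terms by $2^\lambda$ and take $a=t2^\lambda$. By (5), an increment exceeds $t$ in absolute value with probability at most
$$8\Big(\frac{3p}{t^22^\lambda}\Big)^{p/2}\le8\cdot2^{-p}.$$
There are at most $2M$ pairs $(v,F)$, so (ii) fails at this level with probability at most $1/(100k)$. Summing over levels, (i) and (ii) hold with probability at least $0.98$.

*Proof of (iii).* For a fixed $x$, the offset puts $L(x)$ within $\mu$ of an integer with probability at most $2\mu+2^{-w}\le3\mu$. The bound (7) for its parent is uniform in $u$. So the expected number of violations is at most $3\mu k2^B/\theta\le0.01$.

*Proof of (iv).* There are at most $k2^n$ nodes of positive level. Given $u$, each one violating the bound lies in $T$ with probability less than $2^{-n}/(100k)$. So (iv) fails with probability at most $0.01$.

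*Proof of (v).* Condition on $u$. Call a level-$i$ node $z$ *confused* if $|T_{i-1}|\le M$ and some child of $T_{i-1}$ has the same fingerprint as $z$ but a different key. Given the earlier levels, this event depends only on $h_i$ and has probability at most $2^{B-w}M$.

Passing at level $i$ depends on the independent function $g_i$. Each later level is passed with its prescribed conditional probability, whatever happened before. Thus, for a fixed node $z$ and a fixed profile $\rho$ of the same length,
$$\Pr(z\text{ passes }\rho\text{ and some }z|i\text{ is confused})\le2^{-|\rho|}\,k2^{B-w}M.$$
Define
$$\Xi=\sum_{\rho\in\mathcal R}2^{|\rho|}\,P\{z:\ z\text{ passes }\rho\text{ and some }z|i\text{ is confused}\}.$$
Then $\mathbb E\,\Xi\le|\mathcal R|k2^{B-w}M\le\zeta/100$ by (6). So $\Xi\le\zeta$ with probability at least $0.99$.

Assume (i), and take $x\in T$ and $z\in I(x)$. Let $i$ be the first level at which $z|i\ne x|i$ and their fingerprints agree. If their parents are equal, their last blocks differ. Otherwise their parents' fingerprints differ, by minimality of $i$. In both cases their keys differ, so $z|i$ is confused. Therefore $2^{|\rho(x)|}P(I(x))\le\Xi$. ∎

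Call such a seed *good*. For a good seed, define $\hat V$ on the leaves, decision nodes and roots of $T$. At a leaf it equals $V$. At a decision node it is the minimum over the two children, both of which lie in $T$. At a root $v$, put
$$\hat V(v)=\frac{\sum_x\omega(x)\hat V(x)}{\sum_x\omega(x)}, \tag{8}$$
where the sums run over the decision nodes of that stage in $T$ below $v$. By (ii), the denominator is within $kt$ of $1$.

**Lemma 13.** *For a good seed, $|\hat V(\varnothing)-V(\varnothing)|\le\varepsilon/4$.*

*Proof.* Consider a stage with $l$ observation levels, and evaluate $X^F=X^F_j(v)$ at its decision level. Since $X^V/X^1\in[0,1]$,
$$|X^V/X^1-V(v)|\le|1-X^1|+|X^V-V(v)|\le2lt.$$
Minima and weighted averages do not increase the largest error among their inputs. Backward induction gives total error at most $2kt=\varepsilon/4$. ∎

### B.5 Two operations on names

An episode *matches* a name $(\rho,q)$ if its prefix at that level passes $\rho$ and has fingerprint $q$. The machine checks this online, holding one block, one running fingerprint and a flag.

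The machine cannot count $2^{|\rho|}$ episodes, so it uses a random clock. A *trial* for an event $\mathcal A$ repeats the following two steps:

1. With probability $1/(1+2^{|\rho|})$, end in failure.
2. Otherwise play an episode, and end in success if $\mathcal A$ occurs.

The odds of success are exactly $2^{|\rho|}\Pr(\mathcal A)$. A trial needs no counter and uses at most $2^{|\rho|}$ episodes in expectation.

Fix a good seed and the name of a node $x\in T$.

**Weigh.** Run $N$ trials for one of three events: a match, a match followed by a specified block $y$, or, at a leaf, a match followed by loss $1$. Return the empirical odds.

By (4) and (v), the true odds are at most $2$. The map $z\mapsto z/(1-z)$ is $16$-Lipschitz on $[0,3/4]$. By Chebyshev's inequality, the error therefore exceeds $\zeta$ with probability at most $64/(N\zeta^2)\le1/(100N_0)$. Impostors contribute at most another $\zeta$. So we obtain
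$$W(x),\qquad 2^{|\rho(x)|}P(xy),\qquad\text{or}\qquad W(x)V(x)$$
within $2\zeta\le\xi\kappa\theta$. For the first two quantities, this is a relative error of at most $\xi$.

**Recall.** Run up to $N$ trials for a match. From the first matching episode, retain the fingerprint at one chosen earlier level and the block at the level of $x$.

Truncating $\rho(x)$ then gives the name of that ancestor, and we also have the last block of $x$. The operation fails only if there is no match or the match is an impostor. This has probability at most $(1+\theta)^{-N}+\zeta/\theta\le1/(100N_0)$.

Both operations use $O(\beta)$ bits.

### B.6 The traversal

The machine explores $T$ depth first, in lexicographic order. It stores the current name and the next child block to try. For each stage on the current path, it also stores the two running sums in (8) and one running minimum.

*Trying a child $x=x'y$.* If $y$ is an action, the rate is zero. Otherwise the machine recalls the stage root $v$, and weighs $W(v)$ and $2^{|\rho(x')|}P(x)$. These give $L(x)$ within
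$$\log\frac{1+\xi}{1-\xi}\le3\xi<\mu.$$
By (iii), this determines $r(x)$ exactly. Then $g_j$ decides whether $x\in T$. If so, $h_j$ supplies its fingerprint, and the machine moves to $x$ and discards the old name.

*Finishing a node.* At a leaf, the machine weighs $W(x)V(x)$ and $W(x)$ to estimate $V(x)$. At a root, it forms the quotient (8). In either case the result enters the running minimum of the preceding decision, or is returned if the node is $\varnothing$.

At a decision node, the machine recalls $v$, estimates $\omega(x)=W(x)/W(v)$, and updates the two sums of that stage. An interior node needs no update.

*Backtracking.* The machine recalls the parent's name and the last block of the current node, and continues with the next block.

There are at most three calls per child tried and four per node finished or left. The total is less than $N_0$, so all calls succeed with probability at least $0.99$.

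*Precision.* Values are clipped to $[0,1]$ and rounded down to multiples of $\eta$. Weights are rounded down to multiples of $\eta2^{-\lambda-3}$. Each leaf value then has error at most $2\eta$, and by (3) each weight has relative error at most $\eta$.

Such errors in the weights change a weighted average of numbers in $[0,1]$ by at most $\eta/(1-\eta)\le2\eta$. With rounding, each stage adds at most $3\eta$. The output is therefore within $(3d+2)\eta\le\varepsilon/4$ of $\hat V(\varnothing)$.

*Memory.* The running sums are at most $3$, so each stage needs $O(\lambda+\log(1/\eta))=O(\log(n/\varepsilon))$ bits. Everything else fits in a constant number of $O(\beta)$-bit registers. The total is $O(\beta)$.

*Termination.* The machine aborts with output $0$ if a register overflows, an operation returns no valid result, more than $N_0$ calls are requested, or a name violates (iv). None of this happens when the seed is good and the calls succeed. For every seed, the expected number of episodes is then at most
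$$N_0N\cdot100k2^n=2^{H+O(\beta)}.$$

### B.7 Synthesis

Smoothing, Lemma 13 and rounding each contribute error at most $\varepsilon/4$. One run thus estimates the original $R_E^*$ within $3\varepsilon/4$, with probability at least $0.9$.

Take $O(\log(1/(\varepsilon\delta)))$ independent seeds. For the thresholds $a=0,\varepsilon/4,2\varepsilon/4,\dots$ in turn, run the estimator once with each seed and count the outputs that are at most $a$. Return the first threshold that receives a majority.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ no threshold below $R_E^*-3\varepsilon/4$ wins, and the first threshold at least $R_E^*+3\varepsilon/4$ wins if reached. The counters add $O(\log(1/\varepsilon)+\log\log(1/\delta))$ bits. This proves (a)–(c).

It remains to estimate $R_E(f)$. Enumerate the rule tables for the first $d-1$ stages. For each table, each state $c$ of $f$ and each last action, use direct sampling to estimate the probability of reaching the last decision in state $c$ and incurring loss $1$. Use accuracy $\varepsilon/(5m)$. Minimize over the action, sum over $c$, and minimize over tables.

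Each estimate needs $O((m/\varepsilon)^2(s_f+\log(1/\delta)))$ episodes for all to be accurate with probability $1-\delta/2$. The memory used is $O(s_f+\log(1/\varepsilon)+\log\log(1/\delta))$.

Finally, estimate $R_E^*$ within $\varepsilon/5$ with error probability $\delta/2$, and compare the difference of the two estimates with $\varepsilon/2$. ∎

## Appendix C. Proofs for Section 3

### C.1 Theorem 4: upper bounds

*The bound $\sqrt H+\log\log K$.* Apply Theorem 2 with $\delta=1/(4K)$. By averaging, some seed makes the sum of the error probabilities over the class at most $1/4$. Build that seed into the kernels.

*The bound $H$.* Enumerate the observation strings $x$. For each action, estimate the probability of seeing $x$ and then loss $1$, within $2^{-H}/20$. Summing the minima over actions estimates $R_E^*$ with $O(H)$ bits. Estimate $R_E(f)$ as in Section B.7.

*The bound $\log K$.* Let $P_i$ be the episode law of environment $i$ under a uniform action. Take $i$ with gap $0$ and $j$ with gap at least $1/4$. The risk of any deterministic rule is twice the probability of an event, so the gaps differ by at most $4\,\mathrm{TV}(P_i,P_j)$. Hence some outcome $z$ has $P_i(z)>0$ and $P_j(z)\le\frac{15}{16}P_i(z)$.

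Build $z$ into the kernels for the pair $(i,j)$. Run the trials of Section B.5 for this outcome, with $1/P_i(z)$ in place of $2^{|\rho|}$. The odds are $1$ under $i$ and at most $15/16$ under $j$. So $O(\log K)$ trials distinguish the two with error at most $1/(4K)$.

Say "adequate" if some adequate $i$ wins against every such $j$. A wrong verdict requires an error in one of the at most $K$ tests involving the true environment. The indices and counters use $O(\log K)$ bits. ∎

### C.2 Theorem 4: lower bounds

*The bound $\min\{\log K,\sqrt H\}$.* Use the family of Section A.2 with
$$k=\big\lfloor\min\{\log K,\sqrt{H/512}\}\big\rfloor,\qquad S=\lfloor2^{k/4}\rfloor.$$
We may assume $k\ge100$. There are at most $2^{3h}$ secrets.

The first $h$ steps of an unseeded machine are described by $2hS^2$ real parameters. Whether a given secret is hidden depends on the signs of $2S^2$ polynomials of degree at most $h$ in these parameters.

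Warren's bound says that $a$ polynomials of degree at most $h$ in $l\le a$ variables have at most $(8eha/l)^l$ sign patterns, zeros included (Warren, 1968; in this form, Goldberg and Jerrum, 1995). As the machine varies, the set of secrets that are not hidden therefore takes at most
$$(8e2^{3h})^{2hS^2}\le2^{8h^2S^2}$$
values. By Lemma 10, each such set has probability at most $1/4$.

Draw $8h^2S^2$ independent secrets. By a union bound, with positive probability they are not contained in any one of these sets. Every $S$-state machine then has a close pair among the corresponding environments, and so is incorrect. The class has at most $16h^2S^2\le2^k\le K$ members.

*The bound $\min\{\log\log K,H\}$.* Put $l=\lfloor\min\{H,\frac12\log\log K\}\rfloor$ and $\nu=2^l$. We may assume $l\ge4$.

Let the first $l$ observations form a uniform string $x$, and let the rest be zero. The task is to guess a sign with conditional mean $g(x)$. Allow all functions $g$ whose values are multiples of $1/(100\nu)$ in $[-1,1]$. There are $(200\nu+1)^\nu\le2^{\nu^2}\le K$ of them, and the gap of $g$ is $\frac12(\mathbb E|g|-|\mathbb Eg|)$.

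Suppose $S^2+1\le\nu/4$, and let $\Psi(x)$ be the machine's transition matrix for reading $x$. Take a vertex of the polytope
$$\Big\{g\in[-1,1]^\nu:\ \sum_xg(x)=0,\ \ \sum_xg(x)\Psi(x)=0\Big\}.$$
It has at least $3\nu/4$ coordinates equal to $\pm1$. Its nearest grid point $\tilde g$ therefore has gap at least $1/4$, and
$$|\mathbb E\,\tilde g\Psi|\le\mathbb E\Psi/(100S).$$
As in (2), the environments $0$ and $\tilde g$ are close. So a correct machine has $S^2+1>\nu/4$.

The larger of $\min\{\log K,\sqrt H\}$ and $\min\{\log\log K,H\}$ is at least half the minimum in Theorem 4. ∎

### C.3 Corollary 5

Given an exogenous $E$, let $E_i$ be the one-stage environment that shows $o_1,\dots,o_i$, accepts $a_i$, and plays all other actions uniformly. Its mean loss is $\ell_i/H$ plus a term that does not depend on $a_i$. Hence $\Delta_E=\sum_i\Delta_{E_i}$.

Certify the $E_i$ in turn, with gap and error probability $1/(4H)$, and say "adequate" if all runs do. By Theorem 2 this takes $O(\sqrt H)$ bits.

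For the lower bound, use the family of Section A.2 with $h\le H/4$. In each episode choose a hidden uniform stage $i$. The loss is $\mathbf 1\{(-1)^{a_i}\ne Y\}$ if $i>H/4$, and a fair coin otherwise. These environments are exogenous. By (1), the inadequate ones have gap at least $\frac34\cdot\frac38>\frac14$. Only $\Gamma_\pm$ changes in (2), so Lemma 10 and (★) apply.

The $\Omega(H)$ bound is the first construction of Section A.5 with $d=H$. ∎

### C.4 Proposition 6

Let $x\in\{0,1\}^H$ be uniform, and let the task be to guess a sign $Y$. In $E_0$ the sign is fair and independent of $x$. In $E_s$, for $s\ne0$, it equals $\chi_s(x)=(-1)^{\langle s,x\rangle}$ with probability $3/4$. The gaps are $0$ and $1/4$. With the transcript, all $2^H-1$ correlations can be estimated from $O(H+\log(1/\delta))$ episodes.

Fix a seed and a pair of states. Let $\varphi_\pm(x)$ be the probability of that transition given $x$ and $Y=\pm1$, and put $\psi=(\varphi_+-\varphi_-)/2$. The corresponding entries of the episode chains satisfy
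$$Q^0=\tfrac12\mathbb E(\varphi_++\varphi_-),\qquad Q^s-Q^0=\tfrac12\mathbb E[\chi_s\psi],\qquad \tfrac12Q^0\le Q^s\le\tfrac32Q^0.$$
Parseval's identity gives $\sum_{s\ne0}(Q^s-Q^0)^2\le\frac14\mathbb E\psi^2\le\frac14Q^0$. Bounding KL divergence by $\chi^2$ divergence, we get for every state $q$
$$\sum_{s\ne0}\mathrm{KL}\big(Q^0(q,\cdot)\,\|\,Q^s(q,\cdot)\big)\le2^b/2.$$

Let $N_q$ count the episodes begun in state $q$, and let $\alpha_s$ be the probability of "adequate" in $E_s$. The transportation inequality (Kaufmann et al., 2016, Lemma 1), with states as arms, gives
$$\sum_q\mathbb E_0[N_q]\,\mathrm{KL}\big(Q^0(q,\cdot)\,\|\,Q^s(q,\cdot)\big)\ge\mathrm{kl}(\alpha_0,\alpha_s).$$
Average over the seed, use convexity of $\mathrm{kl}$, and sum over $s$. The number $\tau$ of episodes satisfies
$$2^b\,\mathbb E_0[\tau]/2\ge(2^H-1)\,\mathrm{kl}(\delta,1-\delta).$$
The expected task loss in $E_0$ is $\mathbb E_0[\tau]/2$. ∎

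### C.5 Corollary 7

For the upper bound, choose one of the two laws by a fair coin and make the task to guess the coin from the sample. The Bayes risk is $(1-\mathrm{TV})/2$, so Theorem 2 applies.

For the lower bound, use the laws of the observations given $Y=+1$ and $Y=-1$ in Section A.2. They coincide in $E^0_\vartheta$. By (1), their distance exceeds $3/4$ in $E^1_\vartheta$. Reading the first $h$ bits of a sample has transition matrix $A$ in the first case and $A\pm D$ in the second. For a hidden secret the chains are therefore close, whichever law the machine requests. Lemma 10 and the averaging in (★) finish the proof. ∎
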